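# A single-letter computational Stein's lemma for streaming observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Stein's lemma expresses a many-copy error exponent through a single copy of the states. Its computational counterpart has so far only equated one regularized quantity with another. We give a single-letter formula for streaming observers, who run non-uniform polynomial-size circuits and keep $O(\log n)$ qubits between copies. Provided that efficient tests have at most exponential likelihood ratios, their Stein exponent is Frenkel's integral for the relative entropy, with each Helstrom measurement replaced by the best efficient single-copy test. The formula holds to every inverse-polynomial accuracy and has an exponential strong converse. The main construction turns arbitrary single-copy tests into a collective measurement with polynomial overhead. The formula lower bounds the unrestricted computational relative entropy, and it can be exceeded with any superlogarithmic memory. For efficiently preparable states, it also gives a converse for polynomial-size tests with unrestricted memory, at inverse-polynomial type II error.

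---

Asymptotic information theory is useful because its operational limits can be evaluated on one copy. The basic example is the quantum Stein's lemma [1]: the best exponent for testing $\rho^{\otimes m}$ against $\sigma^{\otimes m}$ is $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$.

Meyer, Raza, Rizzo, Leone, Jerbi and Eisert [2] define the *computational relative entropy* $\underline D$ as this exponent for polynomially many copies and gates. Their Stein's lemma identifies it with a regularized measured divergence, so both sides still optimize over circuits on many copies. This leaves open what should replace the formula for $D$. The logarithms of the states are of no direct help, since a bounded observer may have no access to them.

A candidate comes from Frenkel's identity [3,4],

$$
D(\rho\|\sigma)=\int_0^\infty\big[\operatorname{Tr}(\rho-\gamma\sigma)_+-(1-\gamma)_+\big]\frac{d\gamma}{\gamma}. \tag{1}
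$$

The integrand is the advantage of the best binary test on one copy, so it has an obvious computational version. Whether the resulting number can be achieved is much less obvious. Measuring copies one by one, even adaptively, gives at most the measured relative entropy [5], which is smaller than $D$ for non-commuting full-rank states [6]. The single-copy tests must therefore be assembled into a collective measurement, although they need not commute and may be far from the Helstrom measurements.

In this work we show that this can be done efficiently, in one pass, with logarithmic memory. We also show that no efficient observer with such a memory does better. Both results need only a regularity condition on the states, and their overheads do not depend on the dimension.

### Related works

Ref. [2] builds on the single-shot quantity of Munson et al. [7]. Yángüez, Hahn and Kochanowski [8] independently proved a regularized converse. We know of no earlier single-letter formula for a computational Stein exponent of non-commuting states. Classically, hardness on one sample characterizes pseudoentropy [9] and the distinguishability of products [10], and likelihoods can be assembled from binary classifiers [11].

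Van Luijk and Wilming [12] showed that the exact Neyman–Pearson tests generate the minimal sufficient algebra of a pair of states. Our construction is an algorithmic counterpart which also accepts suboptimal tests. It uses a finite-dimensional variant of the determining function of Carey and Pincus [13], followed by a smoothed test in the spirit of Li [14]. Our converses rest on the operator layer cake theorem of Cheng and Liu [15,16]. One-pass coherent discrimination of pure states and matrix product states appears in Ref. [17]. The use of swap tests to show the power of quantum memory is standard [18].

## I. Technical contributions

Circuits are non-uniform, consist of arbitrary two-qubit gates, and have free ancillas. A *test* is the effect obtained by reading one output qubit, and $C(\cdot)$ denotes gate complexity. On polynomially many qubits this is the model of Ref. [2] up to polynomial overhead. Logarithms are natural.

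### A. A single-copy quantity

**Definition.** For states $\rho,\sigma$ on $\mathcal H$ and $G\ge1$, set

$$
E_\gamma(G)=\max_{C(\Lambda)\le G}\operatorname{Tr}\Lambda(\rho-\gamma\sigma),\qquad
F(G)=\int_0^\infty\big[E_\gamma(G)-(1-\gamma)_+\big]\frac{d\gamma}{\gamma}. \tag{2}
$$

The pair is *$(L,G)$-regular*, where $L\ge1$, if $\operatorname{Tr}\Lambda\rho\le e^L\operatorname{Tr}\Lambda\sigma$ whenever $C(\Lambda)\le G$. A family $(\rho_n,\sigma_n)$ is *regular* if, for some polynomial $L$ and every polynomial $G$, it is $(L(n),G(n))$-regular for large $n$.

We have $(1-\gamma)_+\le E_\gamma(G)\le1$, and $(L,G)$-regularity gives $F(G)\le L+1$. A family is regular if $\rho_n\le e^{\operatorname{poly}(n)}\sigma_n$. Regularity also follows from the hypothesis of the Stein's lemma in Ref. [2], by repeating one test on every copy.

**Definition.** A *streaming test* on $m$ copies has a memory $\mathcal M$, initially in the state $|0\rangle$. It applies a channel $\Phi_j:\mathcal H\otimes\mathcal M\to\mathcal M$ to the $j$-th copy and finally tests $\mathcal M$. It has *size* $S$ if its gate count and $\dim\mathcal M$ are both at most $S$.

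Polynomial size thus allows any polynomial computation on the current copy, but only $O(\log n)$ qubits of memory, including classical records.

### B. Single-letter computational Stein's lemma

Let $R^\epsilon_{k,\ell}(n)$ be the largest value of $-n^{-k}\log(\text{type II error})$ over streaming tests of size $n^{k\ell}$ on $n^k$ copies with type I error at most $\epsilon$. Using the polynomial limits of Ref. [2], put

$$
\underline D^\epsilon_{\rm str}=\underline{\lim}_{\ell}\ \underline{\liminf}_{k}\ R^\epsilon_{k,\ell},\qquad \underline F=\underline{\lim}_{q}\ F(n^q).
$$

We read $\simeq$ and $\gtrsim$ as comparisons up to every inverse polynomial, in the sense spelled out below.

**Theorem 1 (Single-letter Stein's lemma).** *For every regular family and every $\epsilon\in(0,1)$,*

$$
\underline D^\epsilon_{\rm str}(\rho_n\|\sigma_n)\simeq\underline F(\rho_n\|\sigma_n).
$$

*Explicitly:*

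1. *There is an $\ell$ such that, for all $q,a$ and all sufficiently large $k$, we have $R^\epsilon_{k,\ell}\ge F(n^q)-n^{-a}$ for large $n$.*
2. *For all $a$, all sufficiently large $k$ and all $\ell$, there is a $q$ such that $R^\epsilon_{k,\ell}\le F(n^q)+n^{-a}$ for large $n$.*

*In particular, $\underline D\gtrsim\underline F$.*

The states need not be efficiently preparable. The theorem follows from two non-asymptotic statements, Theorems 2 and 3.

### C. From single-copy tests to a collective measurement

**Theorem 2 (Achievability).** *Let $(\rho,\sigma)$ be $(L,G)$-regular and $\epsilon,\delta\in(0,1)$. There is an $m_0=\operatorname{poly}(L,1/\delta,1/\epsilon)$ such that, for every $m\ge m_0$, some streaming test on $m$ copies has type I error at most $\epsilon$ and type II error at most $e^{-m(F(G)-\delta)}$. It uses $\operatorname{poly}(m,G)$ gates and a memory of dimension $\operatorname{poly}(m)$.*

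An unbounded observer could use the cocycle $\rho^s\sigma^{-s}$. It is unitary for imaginary $s$, it has unit norm in $L^2(\sigma)$ for $\operatorname{Re}s=\frac12$, and its derivative at zero has expectation $D(\rho\|\sigma)$ in $\rho$. We construct an efficient function with analogous properties and with $F(G)$ in place of $D$. It is a resolvent of a discrete Hilbert transform, compressed by the single-copy tests. The circuit depends on the states only through coherent calls to these tests and a list of phases.

### D. From many-copy tests to single-copy tests

**Theorem 3 (Exponential strong converse for streaming tests).** *Given $S,m,L$ and $\delta\in(0,1)$, there is a $G'=\operatorname{poly}(S,m,L,1/\delta)$ with the following property. If $(\rho,\sigma)$ is $(L,G')$-regular, then any streaming test of size $S$ on $m$ copies with type II error at most $e^{-m(F(G')+\delta)}$ accepts $\rho^{\otimes m}$ with probability at most*

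$$
2\exp\Big(-\frac{m\delta^2}{96\,(L+\log(10/\delta))^2}\Big).
$$

For streaming tests, this answers the strong converse question of Ref. [2]. The method also handles arbitrary memory when the states are efficiently preparable and the type II error bound is not negligible.

**Theorem 4 (Converse for unrestricted memory).** *Let $C(\rho),C(\sigma)\le G$. Suppose a test of complexity $G$ on $m$ copies has type I error at most $\epsilon$ and type II error at most $\beta\in(0,1)$. Then*

$$
(1-\epsilon)\log(1/\beta)\le mF(G')+1,\qquad G'=\operatorname{poly}(G,m,1/\beta).
$$

For general states, the memory bound in Theorem 1 is optimal.

**Proposition 5 (Logarithmic memory is the threshold).** *Let $r(n)=\omega(\log n)$ with $r(n)\le n$. There is a regular family with $\underline F\simeq0$ for which an efficient one-pass test with $r(n)+1$ memory qubits has no type I error and type II error at most $(3/4)^{\lfloor m/2\rfloor}$.*

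## II. Applications

### A. When the full relative entropy is accessible

For streaming observers, attaining the unbounded Stein exponent is equivalent to a single-copy task.

**Corollary 6.** *Let $\rho_n\le e^{\operatorname{poly}(n)}\sigma_n$. The following are equivalent.*

1. *Streaming tests of polynomial size attain $D(\rho_n\|\sigma_n)$ up to every inverse polynomial.*
2. *For every $a$ there is a polynomial $G$ such that, for large $n$ and all $\gamma>0$, we have $E_\gamma(G(n))\ge\operatorname{Tr}(\rho_n-\gamma\sigma_n)_+-n^{-a}$.*

*Both hold for any two Gibbs states of local Hamiltonians, provided the number of qubits, the couplings and the inverse temperatures are polynomially bounded.*

For pairs with $\rho_n\le e^{\operatorname{poly}(n)}\sigma_n$, any gap between $\underline D$ and $D$ therefore forces some single-copy Helstrom measurement to be hard. The Gibbs states in the corollary need not be efficiently preparable.

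### B. Sample complexity with unrestricted memory

**Corollary 7.** *Let $\rho_n,\sigma_n$ have polynomial complexity, with $\rho_n\le e^L\sigma_n$ for a constant $L$. Suppose $f=\lim_q\lim_nF(n^q)$ exists and is positive. Consider tests with type I error at most $\epsilon\in(0,1)$ and type II error at most $n^{-a}$, where $a>0$. Every polynomial-size family of such tests satisfies*

$$
\liminf_n\frac{m}{\log n}\ge\frac{(1-\epsilon)a}{f}.
$$

*For every $b>a/f$, streaming tests of polynomial size meet these error bounds with $m\le b\log n$ for large $n$.*

In this regime, a large memory gives no leading-order advantage as $\epsilon\to0$.

## III. Conclusions and outlook

For regular families, Frenkel's formula keeps its operational meaning when the observer is efficient and streaming. The best collective exponent is then determined by the efficient single-copy error curve.

*Efficiently preparable states.* Proposition 5 rules out $\underline D\simeq\underline F$ in general. We do not settle whether it holds for efficiently preparable states. The overhead in Theorem 4 is polynomial in $1/\beta$, whereas $\underline D$ concerns exponentially small $\beta$.

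*Classical memory.* Theorem 3 counts classical records as memory. It is open whether it survives when polynomially many classical bits are added.

---

# Supplementary Material

## Appendix A: Tools

We write $\rho(O)=\operatorname{Tr}_{\mathcal H}[\rho O]$. This is an operator if $O$ also acts on other systems. The symbol $\{A>B\}$ denotes the projector onto the positive eigenspace of $A-B$.

**Efficient operators.** Fix a size parameter $T$. Call $O$ *efficient* if, for every $\eta\in(0,\frac12)$, some circuit with $\operatorname{poly}(T,\log\frac1\eta)$ gates block-encodes $\tilde O/a$, where $\|\tilde O-O\|\le\eta$ and $1\le a\le\operatorname{poly}(T,\log\frac1\eta)$. We use the following standard facts [19]. They are nested a bounded number of times, so all polynomials are universal.

- **(E1)** Isometries of polynomial complexity and matrices of polynomial dimension and norm are efficient. Efficiency is preserved by adjoints and by products of boundedly many factors. It is also preserved by direct sums and linear combinations with polynomially many terms and polynomially bounded coefficients.
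- **(E2)** If $O$ is efficient and $\|O^{-1}\|\le\operatorname{poly}(T)$, then $O^{-1}$ is efficient.
- **(E3)** If $O$ is efficient and either is a projector or has norm at most $1-1/\operatorname{poly}(T)$, one can take $a=1$.
- **(E4)** If $H$ is a sum of polynomially many local Hermitian terms of polynomial norm, and $f$ is analytic with $|f|\le1$ on $|\operatorname{Im}z|\le\pi/2$, then $f(H)$ is efficient.

**Trapezoidal rule** [20, Theorem 5.1]. Let $f$ be analytic in $|\operatorname{Im}z|<d$ and decay uniformly at infinity. Suppose its $L^1$ norm on every horizontal line in this strip is at most $M$. Then

$$
\Big|\Delta\sum_{k\in\mathbb Z}f(k\Delta)-\int_{\mathbb R}f\Big|\le\frac{2M}{e^{2\pi d/\Delta}-1}. \tag{A1}
$$

Taking matrix elements gives the same bound in operator norm.

**Layer cake theorem** [15, Theorem B.1]. For $A\ge0$ and $B>0$,

$$
\frac{d}{dt}\log(B+tA)\Big|_{t=0}=\int_0^\infty(B+t)^{-1}A(B+t)^{-1}dt=\int_0^\infty\{A>\gamma B\}\,d\gamma. \tag{A2}
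$$

For $y>0$, this implies

$$
\log(A+yB)-\log(yB)=\int_0^1\!\!\int_0^{1/t}\{A>u(yB+tA)\}\,du\,dt=\int_0^\infty\frac{\{A>\gamma B\}}{\gamma+y}\,d\gamma, \tag{A3}
$$

where the last step substitutes $u=\gamma/(y+t\gamma)$ and integrates over $t$.

**Hansen's inequality** [21]. If $\|C\|\le1$, $X\ge0$ and $0<\alpha\le1$, then $(C^\dagger XC)^\alpha\ge C^\dagger X^\alpha C$.

## Appendix B: From single-copy tests to a collective measurement

Assume the hypotheses of Theorem 2, and set

$$
y=\frac\delta8,\quad L_1=L+\log\frac1y+1,\quad \nu=\frac{\delta}{16L_1},\quad h=\frac{\nu^3}8,\quad N=\Big\lceil\frac{L_1-1}{h}\Big\rceil,\quad c=\frac1{2\pi i}.
$$

Then $hN\le L_1$. For $0\le j<N$, let $\gamma_j=ye^{jh}$ and choose a test attaining $E_{\gamma_j}(G)$. Append a common register of zero ancillas to $\rho$ and $\sigma$. The chosen tests then become efficient projectors $P_j$ on the enlarged space, which we again call $\mathcal H$.

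### A commutator identity

Define the $N\times N$ Hermitian matrix

$$
\Pi_{jj}=\frac12,\qquad \Pi_{jk}=\frac{c\,h\sqrt{\gamma_j\gamma_k}}{\gamma_j-\gamma_k}\quad(j\neq k).
$$

On $\mathbb C^N\otimes\mathcal H$, put $P=\bigoplus_jP_j$, $\Gamma=\bigoplus_j\gamma_j$ and $Z=P\Pi P$. Let $\xi:\mathcal H\to\mathbb C^N\otimes\mathcal H$ be the column with entries $\sqrt{h\gamma_j}\,P_j$. For $\zeta\notin[0,1]$, define

$$
g(\zeta)=(Z-\zeta)^{-1}\xi,\qquad W(\zeta)=1+c\,\xi^\dagger\Gamma^{-1}g(\zeta).
$$

**Lemma B.1.** *We have $0\le Z\le1$ and*

$$
W(\zeta)^\dagger W(\zeta)=1+\frac1\pi\Big(\operatorname{Im}\zeta+\frac h{4\pi}\Big)\,g(\zeta)^\dagger\Gamma^{-1}g(\zeta). \tag{B1}
$$

*Proof.* Off the diagonal, $\Pi_{jk}=\frac{c}{j-k}\cdot\frac{x}{\sinh x}$ with $x=h(j-k)/2$. The matrix $(1/(j-k))_{j\ne k}$ has norm at most $\pi$ by Hilbert's inequality. The function $x/\sinh x$ is positive definite and equals one at zero, so the entrywise product does not increase the norm. Hence $0\le\Pi\le1$ and $0\le Z\le1$.

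Comparing entries gives

$$
[\Gamma,Z]=c\,(\xi\xi^\dagger-h\Gamma P). \tag{B2}
$$

Since $\bar c=-c$ and $\xi=(Z-\zeta)g$,

$$
W^\dagger W=1+c\,g^\dagger\big([Z,\Gamma^{-1}]+2i\operatorname{Im}\zeta\;\Gamma^{-1}\big)g-c^2g^\dagger\Gamma^{-1}\xi\xi^\dagger\Gamma^{-1}g.
$$

Insert $[Z,\Gamma^{-1}]=\Gamma^{-1}[\Gamma,Z]\Gamma^{-1}$ and (B2). The terms containing $\xi\xi^\dagger$ cancel, and $Pg=g$ gives (B1). ∎

### An efficient substitute for the cocycle

**Lemma B.2.** *There are $p=\operatorname{poly}(L,1/\delta)$, a real $r\ge F(G)-\delta/4$ with $|r|\le p$, and an operator function $v$ analytic on $|\operatorname{Re}s|\le\frac12$, such that for all real $\tau$:*

1. *$\|v(i\tau)\|\le1$, and $\|v(s)\|\le e^p$ on the whole strip;*
2. *$\sigma\big(v(s)^\dagger v(s)\big)\le1$ for $s=\frac12+i\tau$;*
3. *$|e^{-i\tau r}\rho(v(i\tau))-1|\le p\tau^2$;*
4. *$v(i\tau)$ is efficient with $T=G+p$, uniformly in $\tau$.*

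*Proof.* Let

$$
\omega(s)=\frac12+\frac{1+\nu}2\cdot\frac{1+u}{1-u},\qquad u=e^{2\pi i(1-\nu)s}.
$$

Then $\omega$ is real on the imaginary axis, and $\operatorname{Im}\omega>0$ for $0<\operatorname{Re}s\le\frac12$. On the strip, $|\arg u|\le\pi(1-\nu)$. So for $x\in[0,1]$,

$$
|\omega-x|=\frac{|(1-x+\frac\nu2)+(x+\frac\nu2)u|}{|1-u|}\ge\frac\nu2\cos\frac{\arg u}2\ge\frac{\nu^2}2. \tag{B3}
$$

Define

$$
b(s)=c\,\sigma\big(\xi^\dagger g(\omega(s))\big),\qquad v(s)=y^s\,e^{(1-y)s-(1+\nu)b(s)}\;W(\omega(s)-ih).
$$

By (B3) and $h\le\nu^2/4$, these functions are analytic. The pole of $\omega$ at zero gives a removable singularity, with $b(0)=0$ and $v(0)=1$. The resolvent identity gives

$$
2\operatorname{Re}b=\frac{\operatorname{Im}\omega}\pi\,\sigma\big(g(\omega)^\dagger g(\omega)\big). \tag{B4}
$$

*Item 1.* On the imaginary axis, the scalar factor is a phase by (B4), and $W(\omega-ih)$ is a contraction by (B1). Since $E_{\gamma_j}(G)\ge0$, we have $\gamma_j\sigma(P_j)\le1$ and hence $\sigma(\xi^\dagger\xi)\le L_1$. Also $\|\xi\|^2\le L_1e^L$. With (B3), these bounds show that $|b|$ is polynomially bounded and $\|W\|$ is exponentially bounded on the strip.

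*Item 2.* By (B3) and the choice of $h$, we have $|\omega-ih-x|\ge(1-\nu/4)|\omega-x|$ for $x\in[0,1]$. Therefore

$$
g(\omega-ih)^\dagger g(\omega-ih)\le(1+\nu)\,g(\omega)^\dagger g(\omega).
$$

Using (B1), $y\Gamma^{-1}\le1$ and (B4), we obtain for $\operatorname{Re}s=\frac12$

$$
y\,\sigma(W^\dagger W)\le y+2(1+\nu)\operatorname{Re}b=:t.
$$

Thus $\sigma(v^\dagger v)\le te^{1-t}\le1$.

*Item 4.* Put $\chi=\Gamma^{-1/2}\xi$ and $\tilde Z=\Gamma^{-1/2}Z\Gamma^{1/2}$, so that

$$
W(\zeta)=1+c\,\chi^\dagger(\tilde Z-\zeta)^{-1}\chi. \tag{B5}
$$

The entries of $\chi$ are $\sqrt h\,P_j$. Moreover $\tilde Z=P\tilde\Pi P$, where $\tilde\Pi$ has diagonal entries $\frac12$ and off-diagonal entries $ch/(e^{h(j-k)}-1)$, all of modulus at most one. So $\chi$ and $\tilde Z$ are efficient, with $\|\chi\|^2\le L_1$ and $\|\tilde Z\|\le N$. By (B2),

$$
\operatorname{Im}\tilde Z=\frac{\chi\chi^\dagger-hP}{4\pi}\ge-\frac h{4\pi}.
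$$

For real $\omega$, it follows that $\|(\tilde Z-\omega+ih)^{-1}\|\le2/h$. After division by $1+|\omega|$, the operator $\tilde Z-\omega+ih$ and its inverse both have polynomially bounded norm. Now apply (E1) and (E2), hard-wiring the scalar phase.

*Item 3.* Near zero, $-c/\omega(s)=\frac{1-\nu}{1+\nu}s+O(s^2)$. Hence

$$
r:=\rho(v'(0))=\log y+1-y+\frac{1-\nu}{1+\nu}\,h\sum_j\rho(P_j)-(1-\nu)\,h\sum_j\gamma_j\sigma(P_j).
$$

This number is real and polynomially bounded, and

$$
r\ge\log y+1-y+h\sum_jE_{\gamma_j}(G)-2\nu L_1.
$$

The function $E_\gamma(G)$ is non-increasing in $\gamma$ and vanishes for $\gamma\ge e^L$. Therefore $h\sum_jE_{\gamma_j}(G)\ge\int_y^\infty E_\gamma(G)\,d\gamma/\gamma$. The interval $(0,y)$ contributes at most $y$ to (2), and

$$
\int_y^1(1-\gamma)\frac{d\gamma}\gamma=-\log y-1+y. \tag{B6}
$$

So $r\ge F(G)-y-2\nu L_1=F(G)-\delta/4$.

By (B5) and $\sigma(\xi^\dagger\xi)\le L_1$, the function $e^{-sr}\rho(v(s))$ is bounded by a constant on a disc about zero of inverse-polynomial radius. It has value one and derivative zero at the origin. Cauchy's estimate proves item 3 inside half this radius. For larger $|\tau|$, the left-hand side is at most two by item 1, so item 3 follows after enlarging $p$. ∎

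### Proof of Theorem 2

For $\lambda\ge1$, let

$$
\varphi(s)=e^{s^2}\Big(\frac{\sinh\lambda s}{\lambda s}\Big)^4.
$$

Then $\varphi(i\tau)\ge0$, and $|\varphi(\theta+i\tau)|\le e^{1/4+2\lambda-\tau^2}$ for $|\theta|\le\frac12$. Take the grid $\tau_k=k\Delta$ with $|\tau_k|\le\tau_*$, where $\Delta\le1/\lambda$ and $\tau_*\ge1$. Define

$$
\mathcal N=\Delta\sum_k\varphi(i\tau_k),\qquad w_k=\frac{\Delta\varphi(i\tau_k)}{\mathcal N},\qquad K=\sum_kw_k\,e^{-i\tau_kmr}\,v(i\tau_k)^{\otimes m}.
$$

The points with $|\tau_k|\le1/\lambda$ give $\mathcal N=\Omega(1/\lambda)$. The bound $\varphi(i\tau)\le\min\{1,(\lambda\tau)^{-4}\}$ then gives $\sum_kw_k\tau_k^2=O(\lambda^{-2})$. Write $\|O\|_\sigma^2=\operatorname{Tr}\sigma^{\otimes m}O^\dagger O$, and likewise for $\rho$.

*Type I error.* Items 1 and 3 of Lemma B.2 give $|\operatorname{Tr}\rho^{\otimes m}K-1|=O(mp/\lambda^2)$. A suitable $\lambda=\Theta(\sqrt{mp/\epsilon})$ therefore ensures

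$$
\|K\|_\rho\ge|\operatorname{Tr}\rho^{\otimes m}K|\ge1-\epsilon/8.
$$

*Type II error.* Let $f(s)=\varphi(s)e^{-mrs}v(s)^{\otimes m}$. Shifting the contour and using item 2,

$$
\Big\|\int f(i\tau)\,d\tau\Big\|_\sigma=\Big\|\int f(\tfrac12+i\tau)\,d\tau\Big\|_\sigma\le3e^{2\lambda-mr/2}.
$$

By item 1, (A1) applies with $d=\frac12$ and $M=3e^{2\lambda+2mp}$, and the discarded grid points have Gaussian weights. Thus $1/\Delta$ and $\tau_*$ of order $\lambda+mp$ suffice to bring $\mathcal NK$ within $e^{-mp}$ of the integral. It follows that $\|K\|_\sigma\le O(\lambda)\,e^{2\lambda-mr/2}$.

*The circuit.* The memory holds a pointer, prepared in $\sum_k\sqrt{w_k}\,|k\rangle$, and a rejection flag. By item 4 and (E3), we can block-encode

$$
\Big(1-\frac{\epsilon}{8m}\Big)e^{-i\tau_kr}\,v(i\tau_k)
$$

with normalization one and error at most $\epsilon e^{-mp}/(4m)$. Apply this circuit to each copy, controlled on $k$. Raise the flag if its block-encoding ancillas are not all zero, and then discard the copy and its ancillas. At the end, accept if the flag is down and the pointer is found in its initial state.

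The effect of this test is $\tilde K^\dagger\tilde K$, where $\tilde K$ is within $\epsilon e^{-mp}/4$ of $(1-\frac{\epsilon}{8m})^mK$. Hence $\|\tilde K\|_\rho\ge1-\epsilon/2$, so the type I error is at most $\epsilon$. The type II error is at most $e^{-mr+O(\lambda)}$. This is at most $e^{-m(F(G)-\delta)}$ once $m\ge m_0=O(p/(\epsilon\delta^2))$. For such $m$, the pointer has dimension $\operatorname{poly}(m)$ and the circuit has $\operatorname{poly}(m,G)$ gates. ∎

## Appendix C: From many-copy tests to single-copy tests

We follow the acceptance operator of a test as the copies arrive. The layer cake theorem writes each increment of its logarithm as an integral of single-copy tests. The operators involved can have exponential condition number, so we first introduce a dilation that makes these tests efficient.

### An efficient spectral projector

Let $V:\mathcal A\to\mathcal K$ be an isometry. Let $X$ on $\mathcal A$ and $X'$ on $\mathcal K$ satisfy $\beta\le X,X'\le2$, where $0<\beta<1$. For $\kappa\in(0,1)$, define on $\mathcal A\oplus\mathcal K$

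$$
J(a,k)=a,\quad Y(a,k)=Va+\sqrt\kappa\,k,\quad A=Y^\dagger X'Y,\quad B=J^\dagger XJ,\quad Q_\gamma=\{A>\gamma B\}.
$$

The map $R(a,k)=(a,Va+\sqrt\kappa\,k)$ is invertible, with $\|R\|^2\le3$ and $\|R^{-1}\|^2\le3/\kappa$.

Call these data *admissible* if $1/\kappa$ and $\log(1/\beta)$ are at most $\operatorname{poly}(T)$, and if $V$, $(1+X/t)^{-1}$ and $(1+X'/t)^{-1}$ are efficient, uniformly in $t>0$.

**Lemma C.1.** *The operator $A-\gamma B$ is invertible for every $\gamma>0$. For admissible data and $|\log\gamma|\le\operatorname{poly}(T)$, the projector $Q_\gamma$ is efficient.*

*Proof.* We have $O:=A-\gamma B=R^\dagger\Sigma R$ with $\Sigma=(-\gamma X)\oplus X'$. So $O$ is invertible. Under the stated bounds, the moduli of its eigenvalues lie between $e^{-\operatorname{poly}(T)}$ and $e^{\operatorname{poly}(T)}$. Use

$$
\operatorname{sgn}O=\frac2\pi\int_{\mathbb R}\operatorname{Re}\,(e^{-u}O-i)^{-1}\,du.
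$$

At an eigenvalue $x$, the integrand is $\operatorname{sgn}(x)/(2\cosh(u-\log|x|))$. By (A1), a sum over $\operatorname{poly}(T,\log\frac1\eta)$ nodes approximates the integral within $\eta$. It therefore suffices to show that $(O/t-i)^{-1}$ is efficient, uniformly in $t>0$.

Let $\Omega=(RR^\dagger)^{-1}$, so that $\frac13\le\Omega\le\frac3\kappa$. Let $C=(1+|\Sigma|/t)^{-1}$ and

$$
M=C(\Sigma/t-i\Omega)=\operatorname{sgn}(\Sigma)(1-C)-iC\Omega.
$$

Since $\operatorname{sgn}\Sigma=(-1)\oplus1$, the operators $R^{-1}$, $\Omega$, $C$ and $M$ are efficient. We have $\|(\Sigma/t-i\Omega)^{-1}\|\le3$, because $\Omega\ge\frac13$. Moreover,

$$
M^{-1}=(\Sigma/t-i\Omega)^{-1}+\big[1+i(\Sigma/t-i\Omega)^{-1}\Omega\big]\operatorname{sgn}\Sigma,
$$

so $\|M^{-1}\|\le4+9/\kappa$. By (E2), $(O/t-i)^{-1}=R^{-1}M^{-1}C(R^\dagger)^{-1}$ is efficient. ∎

### The gain from one copy

**Lemma C.2.** *Consider admissible data with $\mathcal A=\mathcal H\otimes\mathcal M$, where $X=\sigma(V^\dagger X'V)$ acts on $\mathcal M$. Let $y\in(0,1)$ with $1/y\le\operatorname{poly}(T)$, and put $\hat X=A+yB$. For every state $\mu$ on $\mathcal M$ of complexity $\operatorname{poly}(T)$,*

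$$
\operatorname{Tr}\big[(\rho\otimes\mu)\big(J(\log\hat X)J^\dagger-\log X\big)\big]\le F(G')+4y,\qquad G'=\operatorname{poly}(T). \tag{C1}
$$

*Proof.* First replace $B$ by $B_\theta=B+\theta(1-J^\dagger J)$, which is positive definite for $\theta>0$. Compressing (A2) gives

$$
\int_0^\infty J\{A>\gamma B_\theta\}J^\dagger\,d\gamma=\int_0^\infty(X+t)^{-1}V^\dagger X'V(X+t)^{-1}dt. \tag{C2}
$$

The right-hand side is at most $2/\beta$. Its partial expectation in $\sigma$ is $\int_0^\infty X(X+t)^{-2}dt=1$.

Next compress (A3), using $J(\log B_\theta)J^\dagger=\log X$. Put $\bar\gamma=2/(\beta y)$ and $I=[y^2,\bar\gamma]$. The range $\gamma<y^2$ contributes at most $y$ to the integral. By (C2), so does the range $\gamma>\bar\gamma$.

Now let $\theta\to0$. The logarithm converges because $\hat X=R^\dagger(yX\oplus X')R$ is positive definite. The projectors converge because $A-\gamma B$ is invertible. Define the single-copy effects

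$$
\Lambda_\gamma=\operatorname{Tr}_{\mathcal M}[\mu\,JQ_\gamma J^\dagger].
$$

Bounded convergence on $I$ gives $\int_I\sigma(\Lambda_\gamma)\,d\gamma\le1$, and bounds the left-hand side of (C1) by

$$
\log y+2y+\int_I\frac{\rho(\Lambda_\gamma)}{\gamma+y}\,d\gamma. \tag{C3}
$$

By Lemma C.1 and (E3), each $\Lambda_\gamma$ with $\gamma\in I$ is within $\eta=y^2/(2\bar\gamma)$ of a test of complexity $G'=\operatorname{poly}(T)$. Therefore

$$
\rho(\Lambda_\gamma)\le E_{\gamma+y}(G')+(\gamma+y)\,\sigma(\Lambda_\gamma)+\eta(1+\gamma+y).
$$

Divide by $\gamma+y$ and integrate. By (2) and (B6), the integral in (C3) is at most

$$
\int_y^\infty E_\gamma(G')\frac{d\gamma}\gamma+1+y\le F(G')-\log y+2y.
$$

This proves (C1). ∎

### Proof of Theorem 3

Set

$$
T=S+m+L+\frac1\delta,\quad y=\frac\delta{10},\quad L'=L+\log\frac1y,\quad \alpha=\frac{\delta}{24L'^2},\quad \kappa=\alpha y.
$$

Choose $G'=\operatorname{poly}(T)$ large enough for Lemma C.2 with every $\beta\ge e^{-m(L+2)}$, and for the tests used below. Write $F=F(G')$. Since $F\le L+1$, we may take $\beta=e^{-m(F+\delta)}$.

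Let $\Lambda$ be the final effect on $\mathcal M$, and let $V_j$ be the isometry implementing $\Phi_j$. Define operators on $\mathcal M$ by

$$
X_m=\Lambda+\beta,\qquad X_{j-1}=\sigma\big(V_j^\dagger(X_j\otimes1)V_j\big).
$$

Then $\beta\le X_j\le2$, and the type II error bound gives $\langle0|X_0|0\rangle\le2\beta$.

Fix $j$ and take $V=V_j$, $X=X_{j-1}$ and $X'=X_j\otimes1$. Since $\dim\mathcal M\le S$, these data are admissible, and all states and effects on $\mathcal M$ have polynomial complexity. Let $\Psi(O)=\rho(JOJ^\dagger)$, a unital completely positive map. Applying Lemma C.2 to every $\mu$ yields

$$
\Psi(\log\hat X)\le\log X+F+4y. \tag{C4}
$$

For each unit vector $\psi\in\mathcal M$, the effect $\frac12\langle\psi|V^\dagger X'V|\psi\rangle$ has complexity at most $G'$. Regularity therefore gives $\rho(V^\dagger X'V)\le e^LX$. Also, $JR^{-1}=J$ gives $J\hat X^{-1}J^\dagger=(yX)^{-1}$. Hence

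$$
\Psi(\hat X)\le e^{L'}X,\qquad\Psi(\hat X^{-1})\le e^{L'}X^{-1}. \tag{C5}
$$

Consider the entire function

$$
f(z)=\langle\psi|X^{-z/2}\,\Psi(\hat X^z)\,X^{-z/2}|\psi\rangle.
$$

By Stinespring's theorem, Cauchy–Schwarz and (C5), we have $|f|\le1$ on $\operatorname{Re}z=0$ and $|f|\le e^{L'}$ on $\operatorname{Re}z=\pm1$. The three-lines theorem gives $|f|\le e$ on the disc $|z|\le1/L'$. So the $k$-th Taylor coefficient has modulus at most $eL'^k$. Since $f(0)=1$ and $f'(0)\le F+4y$ by (C4),

$$
f(\alpha)\le1+\alpha(F+4y)+6\alpha^2L'^2.
$$

As $\psi$ was arbitrary, $\Psi(\hat X^\alpha)\le e^{\alpha(F+4y+\delta/4)}X^\alpha$.

The operator $Y/\sqrt{1+\kappa}$ is a contraction. Operator monotonicity and Hansen's inequality give

$$
\hat X^\alpha\ge A^\alpha\ge(1+\kappa)^{-1}\,Y^\dagger X'^\alpha Y.
$$

Using $YJ^\dagger=V$, we conclude that

$$
\rho\big(V_j^\dagger(X_j^\alpha\otimes1)V_j\big)\le e^{\alpha(F+3\delta/4)}\,X_{j-1}^\alpha.
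$$

Finally, $\Lambda\le X_m^\alpha$. Iterating over $j$ bounds the acceptance probability of $\rho^{\otimes m}$ by

$$
e^{m\alpha(F+3\delta/4)}\langle0|X_0^\alpha|0\rangle\le e^{m\alpha(F+3\delta/4)}(2\beta)^\alpha\le2e^{-m\alpha\delta/4},
$$

which is the claimed bound. ∎

### Proof of Theorem 4

Let $\Lambda$ be the test, and put $T=G+m+1/\beta$ and $y=1/(20m)$. On the first $j$ copies, define

$$
X_j=\beta+\operatorname{Tr}_{j+1,\dots,m}\big[\sigma^{\otimes(m-j)}\Lambda\big].
$$

The circuit for $\Lambda$ and the purified circuit for $\sigma$ block-encode $X_j$. Since $\beta\le X_j\le2$ and $1/\beta\le T$, applying (E2) to $(t+X_j)/(1+t)$ shows that $(1+X_j/t)^{-1}$ is efficient.

Choose $\kappa=1/\operatorname{poly}(T)$ such that $\kappa\log(2/\theta)\le y$, where $\theta=y\beta\kappa^2/6$. Lemma C.2 applies with

$$
\mathcal M=\mathcal H^{\otimes(j-1)},\quad V=1,\quad X=X_{j-1},\quad X'=X_j,\quad\mu=\rho^{\otimes(j-1)}.
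$$

Here $C=Y/\sqrt{1+\kappa}$ satisfies $CC^\dagger=1$. Averaging the bounds $\hat X\ge A$ and $\hat X\ge y\beta\kappa/3$ with weights $\frac1{1+\kappa}$ and $\frac\kappa{1+\kappa}$ gives

$$
\hat X\ge C^\dagger X_jC+\theta(1-C^\dagger C).
$$

The logarithm is operator monotone, and $CJ^\dagger=(1+\kappa)^{-1/2}$. Hence

$$
J(\log\hat X)J^\dagger\ge\frac{\log X_j+\kappa\log\theta}{1+\kappa}\ge\log X_j-y.
$$

Insert this into (C1) and sum over $j$:

$$
\operatorname{Tr}\rho^{\otimes m}\log(\Lambda+\beta)-\log X_0\le mF(G')+\tfrac14.
$$

Concavity gives $\log(\Lambda+\beta)\ge(1-\Lambda)\log\beta$, and $X_0\le2\beta$. So the left-hand side is at least $(1-\epsilon)\log(1/\beta)-\log2$. The theorem follows because $\log2+\frac14<1$. ∎

## Appendix D: Polynomial limits and applications

**Proof of Theorem 1.** Take $m=n^k$ and $\delta=n^{-a}$.

For item 1, apply Theorem 2 with $G=n^q$. For large $k$ we have $m\ge\max\{m_0,G\}$, so the test has size at most $m^\ell$ for a universal $\ell$.

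For item 2, apply Theorem 3 with $S=n^{k\ell}$, and choose $q$ with $G'\le n^q$. For large $k$, its acceptance bound tends to zero as $n\to\infty$. A test with type I error at most $\epsilon$ must then have type II error larger than $e^{-m(F(n^q)+\delta)}$.

Streaming tests are allowed in the definition of $\underline D$, and item 1 holds for every $\epsilon$. Hence $\underline D\gtrsim\underline F$. ∎

**Proof of Proposition 5.** Let $\sigma$ be maximally mixed on $r$ qubits. Every pure state $\rho$ satisfies $\rho\le2^r\sigma$, which gives regularity. We choose $\rho$ by a concentration argument as in Ref. [2].

Put $G=2^{r/4}$ and $\eta=2^{-r/4}$. Tests of complexity $G$ have an $\eta$-net of size $\exp(O(r2^{r/4}))$. For a fixed test and a Haar-random $\rho$, Lévy's lemma bounds the probability of $|\operatorname{Tr}\Lambda(\rho-\sigma)|>\eta$ by $\exp(-\Omega(2^{r/2}))$. So for large $r$, some $\rho$ has $|\operatorname{Tr}\Lambda(\rho-\sigma)|\le3\eta$ for all tests of complexity $G$.

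The bracket in (2) is then at most $3\eta\min\{1,\gamma\}$, and it vanishes for $\gamma\ge2^r$. Thus $F(G)\le3\eta(1+r)$. This bound is negligible and $G$ is superpolynomial, so $\underline F\simeq0$.

Now run swap tests on consecutive pairs of copies, and accept if all succeed. This needs $r$ memory qubits and a flag. Each swap test accepts $\rho^{\otimes2}$ with certainty and accepts $\sigma^{\otimes2}$ with probability $(1+2^{-r})/2\le3/4$. ∎

**Proof of Corollary 6.** Let $\rho\le e^L\sigma$. Put $d(\gamma)=\operatorname{Tr}(\rho-\gamma\sigma)_+-E_\gamma(G)\ge0$ and $d_*=\sup_\gamma d(\gamma)$. By (1), $D-F(G)=\int_0^\infty d(\gamma)\,d\gamma/\gamma$.

An optimal test at $\gamma$ satisfies $\gamma\sigma(\Lambda)\le1$. So both terms of $d$ are non-increasing and 1-Lipschitz in $\log\gamma$, and $d$ is 1-Lipschitz in $\log\gamma$. Furthermore, $d(\gamma)\le\gamma$ for $\gamma<1$, and $d(\gamma)=0$ for $\gamma\ge e^L$. Therefore

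$$
d_*^2\le D-F(G)\le d_*\big(L+1+\log(1/d_*)\big).
$$

The equivalence now follows from Theorem 1.

For Gibbs states, take $V=1$, $X'=\rho$ and $X=\sigma$ in Lemma C.1. Their eigenvalues are at least $e^{-\operatorname{poly}(n)}$. The operators $(1+\rho/t)^{-1}$ and $(1+\sigma/t)^{-1}$ are Fermi functions of the Hamiltonians. They are efficient by (E4), with the partition functions hard-wired. Since $\|Y-J\|=\sqrt\kappa$, we have $\|A-J^\dagger\rho J\|_1\le3\sqrt\kappa$. Hence

$$
\operatorname{Tr}\big[JQ_\gamma J^\dagger(\rho-\gamma\sigma)\big]\ge\operatorname{Tr}(A-\gamma B)_+-3\sqrt\kappa\ge\operatorname{Tr}(\rho-\gamma\sigma)_+-6\sqrt\kappa.
$$

With inverse-polynomial $\kappa$, this proves item 2 for $n^{-a}\le\gamma\le e^L$. Outside that range the trivial tests suffice. ∎

**Proof of Corollary 7.** Apply Theorem 4 with $\beta=n^{-a}$. Then $G'$ is polynomial, so $\limsup_nF(G')\le f$, which gives the lower bound.

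For the upper bound, choose constants $q$ and $\delta$ such that $b\,(\lim_nF(n^q)-\delta)>a$. In Theorem 2, $m_0$ is now a constant. Taking $m=\lfloor b\log n\rfloor$ gives type II error at most $n^{-a}$ for large $n$. ∎
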